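# Cubic Regularized ADMM for Arbitrary Convex Regularizers: Convergence to Local Minima and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shi and Eryilmaz proved that Cubic Regularized ADMM escapes the saddle points of $f+g$ when $f$ is Hessian-Lipschitz, $g$ is convex and $L_g$-smooth, and every saddle has curvature below $-\zeta$ with $\zeta>2L_g$. We give a deterministic variant that works from every initial point, for every $\zeta>0$ and every closed convex $g$. Its cost is governed by the number $k$ of significantly negative eigenvalues of $\nabla^2f$, rather than by the dimension. If the proximal map of $g$ is differentiable at the saddles, as it is under the original assumptions, iteration $t$ needs $O(k\log t)$ convex subproblems. With no regularity of $g$, we find an $\varepsilon$-approximate local minimum in $O(\varepsilon^{-3/2})$ iterations and, for fixed $k$, with $O(\varepsilon^{-(6+k)/4})$ convex subproblems. We prove a matching lower bound on the number of subproblems, valid for randomized methods and smooth $g$.**

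## I. Introduction

In many non-convex learning problems the local minima are acceptable solutions and the saddle points are not. Most methods that distinguish them rely on a Lipschitz Hessian, which Huber penalties, $l_1$ penalties and constraints all destroy. This leads to the problem

$$\min_{x\in\mathbb R^n} h(x):=f(x)+g(x), \tag{1}$$

where $f$ is Hessian-Lipschitz and $g$ is only convex.

Shi and Eryilmaz [1] proposed Cubic Regularized ADMM (CR-ADMM), which takes a cubic step on $f$ and a proximal step on $g$. Their main theorem assumes that $g$ is $L_g$-smooth and twice differentiable near the stationary points, and that all saddles have curvature below $-\zeta$. It shows that the limit points are local minima if the penalty parameter satisfies $2L_g<\beta<\zeta$.

The requirement $2L_g<\zeta$ comes from the cubic step, which sees $\nabla^2f+\beta I$ and learns nothing about the curvature of $g$. It excludes every non-smooth $g$, and it fails in one of the experiments of [1], where $L_g=10$ and $\zeta=3.8$. We remove this requirement and determine the cost of doing so. Our contributions are as follows.

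- We propose Anchored CR-ADMM (Section III). Under the assumptions of [1], with no relation between $L_g$ and $\zeta$, its limit points are local minima, and iteration $t$ solves $O(k\log t)$ convex subproblems. With a larger set of subproblems, both smoothness assumptions on $g$ can be dropped as well (Section IV).
- For every closed convex $g$, we obtain the rates $O(T^{-2/3})$ and $O(T^{-1/3})$ for first- and second-order stationarity of $h$ itself in $T$ iterations. Each subproblem is solved by CR-ADMM steps with an arbitrary penalty $\beta>0$ (Section V).
- For $L_g$-smooth $g$, initial gap $\Delta$ and small $\varepsilon$, we show that the optimal number of convex subproblems is
$$\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}}\cdot\left(\Theta\Big(\frac{L_g}{\sqrt{\rho\varepsilon}}\Big)\right)^{k/2}.$$
Here $\rho$ is the Lipschitz constant of $\nabla^2f$, and $k\ge1$ bounds the number of its eigenvalues below $-\sqrt{\rho\varepsilon}$ (Section VI).

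### A. Related Works

For Hessian-Lipschitz objectives, cubic regularization [2] finds an approximate second-order stationary point in $O(\varepsilon^{-3/2})$ iterations. Work beyond this class falls into three groups.

The first group assumes smooth structure near the saddles. Davis and Drusvyatskiy [3] showed that randomly initialized proximal methods avoid strict saddles on active manifolds. Davis, Díaz and Drusvyatskiy [4] gave a randomized rate when the Moreau envelope has a Lipschitz Hessian around nearly stationary points. The closest result to our Theorem 1 is due to Bodard, Ahookhosh and Patrinos [5]. Their second-order methods escape saddles from every initial point when the proximal map is locally smooth. Xia and Tao [6] use cubic steps on an identified support. We never evaluate a second derivative of $g$ or a derivative of its proximal map. One of our two rules needs differentiability only at the saddle itself, and the other needs none.

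The second group weakens the target. Guan and So [7] and Lei et al. [8] compute Goldstein second-order stationary points, defined through convex combinations of nearby Hessians, by randomized smoothing. Guan and So [9] proved that no deterministic dimension-free method exists for that task. Our target is defined by actual function values, and our bounds are deterministic and dimension-free when $k$ is bounded.

The third group allows non-convex subproblems. Cartis, Gould and Toint [10] measure optimality by the decrease available in a ball and bound the number of derivative evaluations for composite problems. The cost of their non-convex subproblems is not counted. Our optimality measure is of the same type, but all our subproblems are convex and we count them.

Several of our tools are borrowed. Searching a grid in the negative eigenspace is Vavasis's approach to indefinite quadratic programming [11], and the underlying reduction is Toland duality [12]. A reduction of this kind for constrained cubic subproblems with one negative eigenvalue appears in [13]. Our lower bound combines the hidden bumps of Nemirovski and Yudin [14] with randomly rotated chains as in Carmon et al. [15]. Its new feature is that the costs of the two constructions multiply, even when the method may solve arbitrary convex problems involving $g$.

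## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbb B(x,r)$ is a closed ball. We write $\partial h=\nabla f+\partial g$ and
$$P(z)=\arg\min_y\{g(y)+\tfrac12\|y-z\|^2\}.$$

### B. Definitions

**Definition 1.** *A point $\bar x$ is stationary if $0\in\partial h(\bar x)$, and a saddle if it is stationary but not a local minimum. The curvature at a stationary point is*
$$\lambda(\bar x)=\liminf_{y\to\bar x,\ y\ne\bar x}\frac{2(h(y)-h(\bar x))}{\|y-\bar x\|^2}.$$

If $h$ is twice differentiable at $\bar x$, then $\lambda(\bar x)=\lambda_{\min}(\nabla^2h(\bar x))$.

**Definition 2.** *A stationary point $\bar x$ is regular if $P$ is differentiable at $\bar z=\bar x-\nabla f(\bar x)$. With $J$ the Jacobian at $\bar z$, we then set*
$$\omega(s)=\sup_{0<\|d\|\le s}\frac{\|P(\bar z+d)-\bar x-Jd\|}{\|d\|},$$
*so that $\omega(s)\to0$ as $s\to0$.*

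If $g$ is twice differentiable at $\bar x$, then $\bar x$ is regular. Indeed, $a=P(\bar z+d)-\bar x$ satisfies $\|a\|\le\|d\|$ and $d=(I+\nabla^2g(\bar x))a+o(\|a\|)$. For the $l_1$ norm, regularity is strict complementarity.

**Definition 3.** *A point $x\in\operatorname{dom}g$ is a $(\sigma,r)$-local minimum if $h(y)\ge h(x)-4\sigma r^2$ for all $y\in\mathbb B(x,r)$.*

For $g=0$, $\sigma=\sqrt{\rho\varepsilon}$ and $r=\sqrt{\varepsilon/\rho}$, Taylor's formula shows that this is, up to constants, the usual condition $\|\nabla f(x)\|\le\varepsilon$, $\nabla^2f(x)\succeq-\sqrt{\rho\varepsilon}I$.

## III. Problem Setup and Algorithm

**Assumption 1.** *$h$ is lower-bounded and coercive.*

**Assumption 2.** *$f$ is $C^2$, and $\nabla^2f$ is $\rho$-Lipschitz on $\operatorname{dom}g$, where $\rho>0$.*

**Assumption 3.** *$g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is closed, proper and convex.*

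**Assumption 4.** *There is $\zeta>0$ such that every saddle satisfies $\lambda(\bar x)<-\zeta$.*

The four assumptions of [1] imply these, and they also imply that all stationary points are regular.

Fix $x_0\in\operatorname{dom}g$ and a parameter $\sigma>0$. Let $\mathcal S=\{h\le h(x_0)\}$, which is compact, and let $\Delta=h(x_0)-\inf h$. We use two further constants, neither of which is an input of the algorithm:

- $k\ge1$ bounds the number of eigenvalues of $\nabla^2f(x)$ below $-\sigma$ for $x\in\mathcal S$. One may always take $k=n$.
- $L\ge\max\{1,\rho,\sigma\}$ bounds $\|\nabla^2f\|$ on the convex hull of $\mathcal S$.

At an iterate $x_t$, put $H_t=\nabla^2f(x_t)$ and
$$m_t(s)=f(x_t)+\langle\nabla f(x_t),s\rangle+\tfrac12\langle H_ts,s\rangle+\tfrac\rho6\|s\|^3+\sigma\|s\|^2+g(x_t+s).$$
Taylor's formula gives
$$h(x_t+s)+\sigma\|s\|^2\le m_t(s)\le h(x_t+s)+\sigma\|s\|^2+\tfrac\rho3\|s\|^3. \tag{2}$$

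Let $u_1,\dots,u_{k_t}$ be orthonormal eigenvectors of $H_t$ for the eigenvalues below $-\sigma$, in increasing order of eigenvalue. Let $E_t$ be their span, which we identify with $\mathbb R^{k_t}$, and let $\Pi_t$ be the orthogonal projector onto $E_t$. Put $\ell_t=\max\{\sigma,-\lambda_{\min}(H_t)\}$. For an *anchor* $p\in E_t$, define
$$\Psi_{t,p}(s)=m_t(s)+\ell_t\|\Pi_ts-p\|^2.$$
The quadratic part of $\Psi_{t,p}$ has Hessian $K_t=H_t+2\sigma I+2\ell_t\Pi_t$, and $\sigma I\preceq K_t\preceq3LI$ for $x_t\in\mathcal S$. Hence $\Psi_{t,p}$ is $\sigma$-strongly convex. Solving the *subproblem* at $p$ means finding $s_t(p)$ with
$$\operatorname{dist}\big(0,\partial\Psi_{t,p}(s_t(p))\big)\le\theta_t. \tag{3}$$
Section V-A does this by CR-ADMM steps.

We consider two rules for choosing anchors at a scale $r>0$.

**Difference rule.** Use the anchors $ru_1,\dots,ru_{k_t}$ and form the matrix $\hat S(i,j)=\langle u_i,s_t(ru_j)\rangle/r$. Then use the anchor $r\xi$, where $\xi\in E_t$ is a unit vector maximizing $\langle\hat S\xi,\xi\rangle$.

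**Net rule.** With $\mu=r\sqrt{\sigma/\ell_t}$, use all points of the lattice $(2\mu/\sqrt{k_t})\mathbb Z^{k_t}$ of norm at most $r+\mu$.

**Algorithm 1** Anchored CR-ADMM

1. Choose $x_0$, $\sigma$, a rule, tolerances $\theta_t$ and finite sets of scales $\mathcal R_t$.
2. For $t=0,1,\dots$, perform Steps 3–5.
3. Compute $s_t(0)$.
4. If $k_t\ge1$, compute $s_t(p)$ for the anchors of the rule at every scale $r\in\mathcal R_t$.
5. Set $x_{t+1}=x_t+s$, where $s$ minimizes $m_t$ among $0$ and the computed steps.

## IV. Convergence Analysis

We state the convergence theorem first. Its proof rests on one descent estimate for a general anchor and one for each rule.

**Theorem 1.** *Let Assumptions 1–3 hold. Run Algorithm 1 from any $x_0\in\operatorname{dom}g$ with any $\sigma>0$, with $\theta_t=2^{-t}$ and $\mathcal R_t=\{2^{-j}:0\le j\le\log_2(t+1)\}$.*

*(a) The iterates are bounded, every limit point is stationary, and*
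$$\min_{t<T}\operatorname{dist}\big(0,\partial h(x_t+s_t(0))\big)=O(T^{-1/2}).$$

*(b) Under the difference rule, every regular limit point has $\lambda(\bar x)\ge-4\sigma$. Under the net rule, every limit point has $\lambda(\bar x)\ge-24\sigma$.*

*(c) If $h$ is semialgebraic, the whole sequence converges.*

*In particular, let Assumption 4 hold and let $\sigma\le\zeta/24$. Then every limit point is a local minimum under the net rule. The same holds under the difference rule if the saddles are regular.*

**Remark 1.** Under the assumptions of [1], the difference rule therefore suffices for all values of $L_g$ and $\zeta$. It solves at most $1+(k+1)(1+\log_2(t+1))$ subproblems at iteration $t$. Theorem 1 of [1] is worded as convergence of $x_t$, but its proof concerns limit points. Remark 2 below shows that it must be read that way.

**Lemma 1.** *For every anchor $p$ used at iteration $t$ and every $y$,*
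$$h(x_{t+1})\le h(y)+\sigma\|y-x_t\|^2+\tfrac\rho3\|y-x_t\|^3+\ell_t\|\Pi_t(y-x_t)-p\|^2+\frac{\theta_t^2}{2\sigma}. \tag{4}$$
*Moreover,*
$$h(x_t)-h(x_{t+1})\ge\max\Big\{\sigma\|x_{t+1}-x_t\|^2,\ \frac\sigma4\|s_t(0)\|^2-\frac{\theta_t^2}{\sigma}\Big\}. \tag{5}$$

*Proof.* Step 5 and (2) give $h(x_{t+1})\le\Psi_{t,p}(s_t(p))$. By (3) and strong convexity, for every $s$,
$$\Psi_{t,p}(s_t(p))\le\Psi_{t,p}(s)+\theta_t\|s-s_t(p)\|-\tfrac\sigma2\|s-s_t(p)\|^2. \tag{6}$$
The last two terms sum to at most $\theta_t^2/(2\sigma)$. Taking $s=y-x_t$ and using (2) proves (4). Taking $p=s=0$ proves the second bound in (5). The first follows from (2) and $m_t(x_{t+1}-x_t)\le m_t(0)=h(x_t)$. □

In particular, all iterates lie in $\mathcal S$.

**Lemma 2.** *At scale $r$, the net rule uses at most $(40\ell_t/\sigma)^{k/2}$ anchors, including $0$. If $r\in\mathcal R_t$, $\rho r\le\sigma$ and $\theta_t\le\sigma r$, then*
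$$h(x_{t+1})\le\min_{\mathbb B(x_t,r)}h+3\sigma r^2.$$

*Proof.* Suppose $k_t\ge1$. The lattice cubes centered at the anchors have half-diagonal $\mu\le r$, so they lie in the ball of radius $3r$. The unit ball of $\mathbb R^{k_t}$ has volume at most $(2\pi e/k_t)^{k_t/2}$. Comparing volumes bounds the number of anchors by $(9\pi er^2/(2\mu^2))^{k_t/2}\le(40\ell_t/\sigma)^{k/2}$.

For $y\in\mathbb B(x_t,r)$, some anchor is within $\mu$ of $\Pi_t(y-x_t)$. This also holds for $k_t=0$, with the anchor $0$. The four error terms in (4) then sum to at most $(1+\frac13+1+\frac12)\sigma r^2$. □

The next lemma shows that the difference rule leaves a regular saddle in one iteration and never returns.

**Lemma 3.** *Let $\bar x\in\mathcal S$ be a regular stationary point with $\lambda(\bar x)<-4\sigma$. Put $\tau=L/\sigma$ and $\nu=1/(44\tau\sqrt k)$. Suppose that $r\in\mathcal R_t$ and*
$$32L\tau^2\omega(8L\tau r)\le\nu,\qquad13\tau^3r\le\nu,\qquad\theta_t\le\sigma\nu r. \tag{7}$$
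*If $x_t\in\mathbb B(\bar x,\nu r/(12\tau))$, then the difference rule gives $h(x_{t+1})\le h(\bar x)-\sigma r^2/4$, and no later iterate lies in this ball.*

*Proof.* We drop the index $t$ and write $\delta=\|x-\bar x\|$. Note that $\delta\le r\le1$ and $\rho\delta\le\sigma/12$. For $p\in E$, consider the $\sigma$-strongly convex function
$$Q_p(a)=g(\bar x+a)-g(\bar x)+\langle\nabla f(\bar x),a\rangle+\tfrac12\langle Ha,a\rangle+\sigma\|a\|^2+\ell\|\Pi a-p\|^2.$$
Let $a(p)$ be its minimizer and $\psi(p)$ its minimum value. Stationarity gives $a(0)=0$ and $\psi(0)=0$. Strong convexity gives $\|a(p)\|\le2\tau\|p\|$. For $\bar x+a\in\operatorname{dom}g$, Taylor's formula gives
$$\Big|Q_p(a)-\big[h(\bar x+a)-h(\bar x)+\sigma\|a\|^2+\ell\|\Pi a-p\|^2\big]\Big|\le\tfrac\rho2\delta\|a\|^2+\tfrac\rho6\|a\|^3. \tag{8}$$

*Step 1: $\psi$ is nearly quadratic.* Firm nonexpansiveness of $P$ implies $\langle Jd,d-Jd\rangle\ge0$ for all $d$. Hence $W=I+(K-I)J$ satisfies $\langle Wd,Jd\rangle\ge\sigma\|Jd\|^2$. If $Wd=0$, then $Jd=0$ and so $d=0$. Thus $W$ is invertible, and $R=JW^{-1}$ has $\|R\|\le1/\sigma$.

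Let $\|p\|\le r$ and $a=a(p)$. The optimality condition is
$$2\ell p-Ka-\nabla f(\bar x)\in\partial g(\bar x+a). \tag{9}$$
Equivalently, $P(\bar z+d)=\bar x+a$ for $d=2\ell p-(K-I)a$. Here $\|d\|\le8L\tau\|p\|$. Write $a=Jd+e$, so that $\|e\|\le\omega(8L\tau r)\|d\|$ and $Wd=2\ell p-(K-I)e$. By (7),
$$\|a(p)-2\ell Rp\|=\|e-R(K-I)e\|\le4\tau\|e\|\le\nu\|p\|. \tag{10}$$

Define $S=2\ell\Pi R|_E$ and $q(p)=\ell\langle p-Sp,p\rangle$. We have $\psi(p)=\ell\|p\|^2-Q_0^*(2\ell p)$, where $Q_0^*$ is the convex conjugate. So $\psi$ is differentiable on $E$, with $\nabla\psi(p)=2\ell(p-\Pi a(p))$. Integrating along $[0,p]$ and using (10) yields
$$|\psi(p)-q(p)|\le L\nu\|p\|^2\qquad(\|p\|\le r). \tag{11}$$

*Step 2: $q$ has a negative direction.* There are arbitrarily small $a\ne0$ with $h(\bar x+a)-h(\bar x)\le-2\sigma\|a\|^2$. For such a sufficiently small $a$, (8) gives
$$\psi(\Pi a)\le Q_{\Pi a}(a)\le-\tfrac\sigma2\|a\|^2.$$
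Thus $\Pi a\ne0$, and in particular $k_t\ge1$. By (11), the minimum of $q$ on the unit sphere of $E$ is at most $-\sigma/2+L\nu$.

*Step 3: the rule finds such a direction.* Let $\|p\|=r$ and $s^\circ=\bar x+a(p)-x$, so that $\|s^\circ\|\le3\tau r$. By (9), the set $\partial\Psi_p(s^\circ)$ contains
$$\nabla f(x)-\nabla f(\bar x)+K(\bar x-x)+\tfrac\rho2\|s^\circ\|s^\circ,$$
whose norm is at most $4L\delta+5L\tau^2r^2$. Strong convexity and (3) give
$$\|s(p)-a(p)\|\le5\tau\delta+5\tau^3r^2+\theta/\sigma\le2\nu r.$$
Together with (10), this bounds each column of $\hat S-S$ by $3\nu$. Hence $\|\hat S-S\|\le3\nu\sqrt k$, and
$$q(\xi)\le-\sigma/2+L\nu+6L\nu\sqrt k. \tag{12}$$

*Step 4: descent.* Apply (4) with $p=r\xi$ and $y=\bar x+a(p)$. Replacing $y-x$ by $a(p)$ in the two quadratic terms costs at most $5L\tau r\delta+7L\tau r\delta$. The cubic term in (4) and the error in (8) total at most $13L\tau^3r^3$. Therefore
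$$h(x_{t+1})-h(\bar x)\le\psi(r\xi)+12L\tau r\delta+13L\tau^3r^3+\frac{\theta^2}{2\sigma}\le\psi(r\xi)+3L\nu r^2.$$
By (11) and (12), this is at most $(-\sigma/2+11L\nu\sqrt k)r^2=-\sigma r^2/4$.

Finally, stationarity and convexity of $g$ give $h(y)\ge h(\bar x)-\frac L2\|y-\bar x\|^2$ on $\mathcal S$. In the stated ball this exceeds $h(\bar x)-\sigma r^2/4$. Since $h(x_t)$ is nonincreasing, the iterates cannot return. □

We now combine the three lemmas.

*Proof of Theorem 1.* Put $y_t=x_t+s_t(0)$, $h_\infty=\lim h(x_t)$ and $D_t=h(x_t)-h(x_{t+1})+\theta_t^2$. Then $\sum_tD_t<\infty$. Below, $C$ denotes constants independent of $t$.

(a) By (3) and Assumption 2,
$$\operatorname{dist}(0,\partial h(y_t))\le\theta_t+4L\|s_t(0)\|+\rho\|s_t(0)\|^2.$$
With (5), this gives
$$\|x_{t+1}-x_t\|+\|y_t-x_t\|+\operatorname{dist}(0,\partial h(y_t))\le C\sqrt{D_t}. \tag{13}$$
The rate follows from the summability of $D_t$. Limit points are stationary because the graph of $\partial g$ is closed.

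Every limit point $\bar x$ also satisfies $h(\bar x)=h_\infty$. Lower semicontinuity gives $h(\bar x)\le h_\infty$, and (4) with $p=0$ and $y=\bar x$ gives the reverse inequality along a subsequence converging to $\bar x$.

(b) For the difference rule, suppose a regular limit point has $\lambda(\bar x)<-4\sigma$. Fix a dyadic $r$ satisfying the first two conditions of (7). For all large $t$, the third condition holds and $r\in\mathcal R_t$. Lemma 3 then allows only finitely many iterates in a ball around $\bar x$, a contradiction.

For the net rule, let $y\ne\bar x$ be close to a limit point $\bar x$. Choose a dyadic $r$ with $\|y-\bar x\|<r\le2\|y-\bar x\|$. Lemma 2, applied along a subsequence converging to $\bar x$, gives
$$h(\bar x)\le h(y)+3\sigma r^2\le h(y)+12\sigma\|y-\bar x\|^2.$$
Hence $\lambda(\bar x)\ge-24\sigma$.

(c) We use the uniform Łojasiewicz inequality and the standard argument built on it [16], [17]. If a closed proper semialgebraic $h$ equals $h_\infty$ on a compact set $\Omega$ of stationary points, then there is $\vartheta\in[\frac12,1)$ such that
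$$(h(y)-h_\infty)^\vartheta\le C\operatorname{dist}(0,\partial h(y))$$
whenever $y$ is sufficiently near $\Omega$ and $h(y)-h_\infty$ is positive and sufficiently small.

Take $\Omega$ to be the set of limit points. By (2) and (6), $\limsup h(y_t)\le h_\infty$. So (13) gives $h(y_t)-h_\infty\le CD_t^{1/(2\vartheta)}$ for large $t$. Also $h(x_{t+1})\le h(y_t)+CD_t$, by (4) with $p=0$ and $y=y_t$. Consequently,
$$e_t:=\sum_{j\ge t}D_j=h(x_t)-h_\infty+\tfrac43\theta_t^2\le CD_t^{1/(2\vartheta)}.$$
It follows that
$$\sqrt{D_t}\le C(e_t-e_{t+1})e_t^{-\vartheta}\le C'\big(e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\big).$$
Summing and using (13) shows that $\sum_t\|x_{t+1}-x_t\|<\infty$. □

**Remark 2.** The iterates of the original CR-ADMM need not converge under the assumptions of [1]. We adapt the classical spiral example for gradient flows; see [18]. In polar coordinates $(\varrho,\alpha)$, put $w=1/(\varrho-1)$ and $\varphi=w-\alpha$. Let $g=0$, let $f=0$ on the unit disc, and outside it let
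$$f=e^{-w}(6/5+\sin\varphi)+(\varrho-2)_+^3.$$
This function is coercive and Hessian-Lipschitz. Outside the disc, $\partial_\alpha f=0$ forces $\cos\varphi=0$ and then $\partial_\varrho f>0$. So there are no saddles.

Start CR-ADMM just outside the disc, with equal primal variables and zero multiplier. Its steps decrease $f$ and solve $(\nabla^2f+(\beta+\frac\rho2\|s\|)I)s=-\nabla f$. They have length $O(w^2e^{-w})$, so the iterates stay outside the disc and $w$ stays large. Each step changes $\varphi$ by
$$\beta^{-1}w^4e^{-w}\big(6/5+\sin\varphi-\cos\varphi+o(1)\big)\qquad(w\to\infty).$$
These changes are small, and they are negative near $\varphi=-\pi/4$ modulo $2\pi$. Hence $\varphi_t$ is bounded above. Since limit points are stationary, $w_t\to\infty$. Thus $\alpha_t\to\infty$ with vanishing increments, and every point of the unit circle is a limit point.

## V. Practical Implementation Issues

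We now give a stopping test and a finite bound. Neither regularity nor Assumption 4 is needed.

**Theorem 2.** *Let Assumptions 1–3 hold and let $0<r\le\sigma/\rho$. Run the net rule with $\mathcal R_t=\{r\}$ and $\theta_t=\sigma r$. Return the first $x_t$ for which $h(x_t)-h(x_{t+1})<\sigma r^2$. This point is a $(\sigma,r)$-local minimum. It is found within $1+\Delta/(\sigma r^2)$ iterations and*
$$\Big(1+\frac{\Delta}{\sigma r^2}\Big)(40\kappa)^{k/2} \tag{14}$$
*subproblems, where $\kappa\ge1$ is any number with $\nabla^2f\succeq-\kappa\sigma I$ on $\mathcal S$.*

*If $g$ is $L_g$-smooth, (14) also holds with $\kappa=3+L_g/\sigma$ after one modification: when $\ell_t>L_g+3\sigma$, let $x_{t+1}$ be the better of $x_t\pm ru_1$, and count the two evaluations of $g$ as subproblems.*

*Proof.* Each iteration before the last decreases $h$ by at least $\sigma r^2$. At the last one, Lemma 2 gives
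$$h(x_t)<h(x_{t+1})+\sigma r^2\le\min_{\mathbb B(x_t,r)}h+4\sigma r^2.$$
The same lemma bounds the number of subproblems per iteration. In a modified iteration,
$$\tfrac12\big(h(x_t+ru_1)+h(x_t-ru_1)\big)\le h(x_t)+\tfrac12(L_g-\ell_t)r^2+\tfrac\rho6r^3\le h(x_t)-\sigma r^2,$$
so the method does not stop there. All other iterations have $\ell_t/\sigma\le3+L_g/\sigma$. □

**Corollary 1.** *Take $\sigma=\sqrt{\rho\varepsilon}$ and $r=\sqrt{\varepsilon/\rho}$. The method stops within $1+\Delta\sqrt\rho\,\varepsilon^{-3/2}$ iterations and, for fixed $k$, uses $O(\varepsilon^{-(6+k)/4})$ subproblems. Within distance $r$ of its output there is a point $\hat x$, with some $v\in\partial h(\hat x)$, such that $\|v\|\le10\varepsilon$ and*
$$h(y)\ge h(\hat x)+\langle v,y-\hat x\rangle-5\sqrt{\rho\varepsilon}\,\|y-\hat x\|^2\quad\text{for all }y\text{ near }\hat x.$$

*Proof.* Let $x$ be the output, and let $\hat x$ minimize $h+5\sigma\|\cdot-x\|^2$ over $\mathbb B(x,r)$. By Definition 3, every boundary point has a larger value than $x$. So $\hat x$ is interior, and $v=10\sigma(x-\hat x)$ has the stated properties. □

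For a horizon of $T$ iterations, the two errors are $O(T^{-2/3})$ and $O(T^{-1/3})$. Corollary 1 of [1] gives $O(T^{-1/2})$ for the first-order residual, and its curvature bound concerns $\nabla^2f+\beta I$ rather than $h$. Our iterations are more expensive than those of [1], but Section VI shows that the total (14) is necessary for this guarantee.

### A. CR-ADMM as a Subsolver

Write $\Psi_{t,p}=\phi+G$, where $G=g(x_t+\cdot)$ and $\phi$ is the smooth part. Fix any $\beta>0$. Starting from $y_0=\operatorname{prox}_{G/\beta}(0)$ and $\gamma_0=-\beta y_0$, iterate
$$\begin{aligned}s_{i+1}&=\arg\min_s\ \phi(s)+\langle\gamma_i,s\rangle+\tfrac\beta2\|s-y_i\|^2,\\ y_{i+1}&=\operatorname{prox}_{G/\beta}(s_{i+1}+\gamma_i/\beta),\\ \gamma_{i+1}&=\gamma_i+\beta(s_{i+1}-y_{i+1}).\end{aligned}$$
Each round is one convex cubic step and one proximal step. Since $\gamma_i\in\partial G(y_i)$, the test $\|\nabla\phi(y_i)+\gamma_i\|\le\theta_t$ certifies (3) for $y_i$.

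**Lemma 4.** *If $\sigma,r,\theta_t\le1$, the test is met within $C\sigma^{-1}\log(2/(\sigma\theta_t))$ rounds. The constant $C$ depends only on $\beta$, $L$, $\Delta$ and $\max_{\mathcal S}\|\nabla f\|$.*

*Proof.* We follow the Douglas–Rachford contraction argument [19]. Let $s^*$ minimize $\Psi_{t,p}$. Put $z_i=y_i+\gamma_i/\beta$ and $w_i=y_i-\gamma_i/\beta$. Define $z^*$ and $w^*$ in the same way from the pair $(s^*,-\nabla\phi(s^*))$. The vectors $y_i$, $\gamma_i/\beta$ and $w_i$ are nonexpansive functions of $z_i$.

Let $A_i$ be the average of $\nabla^2\phi$ over $[s^*,s_{i+1}]$. The updates give $w_i-w^*=(I+A_i/\beta)(s_{i+1}-s^*)$ and
$$z_{i+1}-z^*=\tfrac12(z_i-z^*)+\tfrac12(\beta I-A_i)(\beta I+A_i)^{-1}(w_i-w^*).$$
Thus $\|z_i-z^*\|$ is nonincreasing. As $z_0=0$, all $y_i$ and $s_{i+1}$ lie in $\mathbb B(s^*,\|z^*\|)$.

Since $\|p\|\le2$, (2) gives $\sigma\|s^*\|^2\le\Psi_{t,p}(0)-\inf h\le\Delta+4L$. Hence $\|z^*\|\le C/\sigma$, and $\sigma I\preceq\nabla^2\phi\preceq(C/\sigma)I$ on that ball. The recursion therefore contracts by a factor $1-\sigma/C'$. Finally, $\|\nabla\phi(y_i)+\gamma_i\|\le(C/\sigma+\beta)\|z_i-z^*\|$. □

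### B. Matrix Factorization without Smoothing

The application in [1] is $f(X)=\frac12\|XX^T-Z\|_F^2$ with $X\in\mathbb R^{N\times p}$ and an $l_1$ penalty. Here
$$\nabla^2f(X)[Y,Y]=\|XY^T+YX^T\|_F^2+2\langle XX^T-Z,YY^T\rangle\ge-2\operatorname{tr}(Y^TZY).$$
If $Z$ has $q\ge1$ positive eigenvalues, this form is nonnegative on a subspace of codimension $pq$. So we may take $k=pq$, independently of $N$, and $\kappa=\max\{1,2\|Z\|/\sigma\}$. Including a norm constraint on $X$ in $g$ ensures Assumption 2. Theorems 1 and 2 then apply to the $l_1$ penalty itself. For $p=q=1$, the count in Corollary 1 is $O(\varepsilon^{-7/4})$.

## VI. Lower Bounds

Consider methods that know $f$ and access a smooth $g$ through a *convex oracle*. A call submits any closed proper convex function $\phi$. It returns the minimizer $x$ of $g+\phi$, together with $g(x)$ and $\nabla g(x)$. The instances below have strongly convex $g$, so the minimizer is unique. A gradient evaluation, a proximal step and a subproblem of Algorithm 1 each cost one call.

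We first show that the factor $k$ in the difference rule is unavoidable as soon as $L_g>\zeta$.

**Proposition 1.** *Let $L_g>\zeta>0$ and $k\ge2$. For every deterministic method making at most $k-2$ calls, there is an instance on $\mathbb R^k$ that satisfies the four assumptions of [1], has a saddle at $0$, and forces the output to satisfy $h(x)\ge h(0)$.*

*Proof.* Fix $a$ with $(L_g+\zeta)/2<a<L_g$. Let
$$f(x)=\tfrac\rho6\|x\|^3-\tfrac a2\|x\|^2,\qquad g_v(x)=\tfrac{L_g}2\|x\|^2-\tfrac a2\langle v,x\rangle^2.$$
For a unit vector $v$, the stationary points of $f+g_v$ are two global minima and the origin, whose curvature is $L_g-2a<-\zeta$.

Run the method on $g_0$, and choose a unit $v$ orthogonal to the returned points and to the output. At these points $g_v$ and $g_0$ have equal values and gradients. By the optimality conditions of the calls, the run on $g_v$ is identical. But $f+g_v\ge0$ on $v^\perp$. □

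The next theorem matches (14), up to the absolute constant in the base.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge1$, $\sigma,r>0$, $L_g\ge C\sigma$ and $\Delta\ge C\sigma r^2$. Then, in some dimension, there is a quadratic $f$ with exactly $k$ Hessian eigenvalues below $-\sigma$ such that the following holds. For every randomized method making at most*
$$c\,\frac{\Delta}{\sigma r^2}\Big(\frac{cL_g}{\sigma}\Big)^{k/2}$$
*calls, there is a convex $L_g$-smooth $g$, with $h$ coercive and $h(0)-\inf h\le\Delta$, on which the output is a $(\sigma,r)$-local minimum with probability at most $1/3$.*

The instance has $T$ stages. At each stage, the next descent direction is revealed only inside a small bump hidden in $\mathbb R^k$. The notation below is local to this section.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac34,\infty)$. Define $\Upsilon$ by $\Upsilon(0)=0$ and
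$$\Upsilon'(s)=\begin{cases}s+1,&s\le-1,\\0,&-1\le s\le1,\\1-s,&1\le s\le2,\\s-3,&s\ge2.\end{cases}$$
Then $\Upsilon\ge-1$, and $\Upsilon'\le0$ on $(-\infty,3]$. Moreover,
$$|\Upsilon'(s)|=\operatorname{dist}(s,[-1,1]\cup\{3\}),\qquad|\Upsilon'(s)-s|\le3. \tag{15}$$

Let $D\ge16$. Choose a maximal set of *sites* in $\mathbb B(0,D)\subset\mathbb R^k$ with pairwise distances at least $2$. Their number satisfies $N\ge(D/2)^k\ge8$. Given sites $c_1,\dots,c_T$, not necessarily distinct, define
$$\mathcal C_i=\{z\in\mathbb R^T:z_1=\dots=z_{i-1}=3,\ |z_i|\le1\},$$
$$B_i(u,z)=\chi(\|u-c_i\|)\,\chi(\operatorname{dist}(z,\mathcal C_i))\,(z_i+3).$$

The sets $\mathcal C_i$ are convex and at mutual distance at least $2$. So the $B_i$ have separated supports, and $0\le B_i\le5$. The squared distance to a convex set has a $2$-Lipschitz gradient, and $\chi$ is constant near $0$. Hence an absolute constant $\Lambda_0\ge1$ bounds both the norm and the Lipschitz constant of the gradient of every partial sum of the $B_i$. Put $\alpha=1/(8\Lambda_0)$.

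Let $V=(v_1,\dots,v_T)\in\mathbb R^{d\times T}$ have orthonormal columns, and let $R=9\sqrt T$. For $0\le i\le T$, set
$$F_i(u,z)=\sum_{j\le i}\big(\Upsilon(z_j)-\alpha B_j(u,z)\big),$$
$$\Phi_i(u,y)=\chi\Big(\frac{\|y\|}{8R}\Big)F_i(u,V^\top y)+\frac12(\|u\|-D)_+^2+\frac{\Lambda_1}2(\|y\|-R)_+^2.$$
The function $\Phi_i$ depends only on the first $i$ sites and the first $i$ columns of $V$.

On $\|y\|\le8R$ we have $|F_i|\le32R^2+1$ and $\|\nabla F_i\|\le8R+1$. So the gradient of the first term of $\Phi_i$ has norm $O(R)$ and Lipschitz constant $O(1)$. We can thus fix an absolute $\Lambda_1$ such that $\|\nabla_y\Phi_i\|\ge1$ whenever $\|y\|\ge2R$. All the $\Phi_i$ are then coercive and $\Lambda$-smooth for an absolute $\Lambda\ge1$, and $\Phi_T(0)-\inf\Phi_T\le2T$.

**Lemma 5.** *Suppose $\|y\|\ge2R$ or $|\langle v_T,y\rangle|<1$. Then either $\|\nabla_y\Phi_T(u,y)\|\ge\alpha/4$, or there is $u'\in\mathbb B(u,3D)$ with $\Phi_T(u',y)\le\Phi_T(u,y)-\alpha/4$.*

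*Proof.* We may assume $\|y\|<2R$. Put $z=V^\top y$ and $G=\nabla_zF_T(u,z)$. Then $\nabla_y\Phi_T=VG+\mu y$, where $\mu\ge0$, and $\mu=0$ if $\|y\|\le R$.

By (15), $\|G-z\|\le3\sqrt T+\frac18$. If $\|z\|\ge6\sqrt T$, it follows that $\|\nabla_y\Phi_T\|\ge\|G+\mu z\|\ge1$. So assume $\|z\|<6\sqrt T$. If $\mu>0$, the component of $y$ orthogonal to the range of $V$ has norm at least $\|z\|$. Whether or not $\mu>0$, we obtain
$$\|\nabla_y\Phi_T\|\ge\max\{\|G\|-\mu\|z\|,\ \mu\|z\|\}\ge\|G\|/2.$$

It remains to treat $\|G\|<\alpha/2$. In this case the vector $(\Upsilon'(z_j))_j$ has norm below $\frac14$. By (15) and $|z_T|<1$, there is $i\le T$ with $\operatorname{dist}(z,\mathcal C_i)<\frac14$. Near this $z$, and for all $u$,
$$F_T(u,z)=\sum_j\Upsilon(z_j)-\alpha\chi(\|u-c_i\|)(z_i+3).$$
Since $\Upsilon'(z_i)\le0$ and $|G_i|<\alpha/2$, we get $\chi(\|u-c_i\|)<\frac12$.

If $\|u\|\le D+1$, the choice $u'=c_i$ decreases $\Phi_T$ by at least $\alpha/2$. Otherwise $B_i(u,z)=0$, and moving $u$ one unit toward the origin decreases $\Phi_T$ by at least $\frac12$. □

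*Proof of Theorem 3.* *Scaling.* Set
$$\eta=\frac{\alpha}{40\Lambda},\qquad A=\frac{\sigma r^2}{2\Lambda\eta^2},\qquad D=\eta\sqrt{\frac{2L_g}{27\sigma}},\qquad T=\Big\lfloor\frac{\Delta}{2A}\Big\rfloor.$$
For large $C$ we have $D\ge16$ and $T\ge1$. In the coordinates $x=\big(\frac r{3D}u,\frac r\eta y\big)$, define
$$f(x)=-A\Lambda(\|u\|^2+\|y\|^2),\qquad g_i(x)=A\Phi_i(u,y)-f(x),\qquad g=g_T.$$
The Hessian of $f$ has the eigenvalue $-2L_g/3$ with multiplicity $k$, and its other eigenvalues equal $-\sigma$. Each $g_i$ is strongly convex and has smoothness constant at most $3A\Lambda(3D/r)^2=L_g$. Also, $h=A\Phi_T$ has initial gap at most $\Delta$.

In the first alternative of Lemma 5, a step of length $\eta$ in $y$ decreases $\Phi_T$ by at least $\alpha\eta/4-\Lambda\eta^2/2>8\Lambda\eta^2$. In the second, the decrease is at least $\alpha/4>8\Lambda\eta^2$. Both moves have length at most $r$ in $x$, and $8A\Lambda\eta^2=4\sigma r^2$. So no point covered by Lemma 5 is a $(\sigma,r)$-local minimum.

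*A simulated oracle.* Draw $V$ uniformly, and draw $c_1,\dots,c_T$ uniformly from the sites, all independently. By averaging, it suffices to treat a deterministic method. Put $m=\lfloor N/8\rfloor$, and suppose the method makes at most $Q\le Tm/2$ calls.

The simulator keeps a stage number $i$, initially $1$. Given $\phi$, it computes the minimizer $(u,y)$ of $g_{i-1}+\phi$, which we call a *trial*. If $i\le T$ and $\|u-c_i\|<1$, the trial is a *hit*: the simulator increases $i$ and processes the same call again. Otherwise it answers using $g_{i-1}$. There are at most $Q+T$ trials.

Call a trial or the output, produced at stage $i$, *good* if $\|y\|>6R$ or if $|\langle v_j,y\rangle|<1$ for all $j\ge i$. Near a good trial that is not a hit, we have $g=g_{i-1}$. In the first case this is because the cutoff vanishes. In the second case, the terms $\Upsilon(z_j)$ with $j\ge i$ vanish, $B_i$ vanishes since there is no hit, and the $B_j$ with $j>i$ vanish since $|z_i-3|>2$. A local minimizer of a convex function is global. Thus, if all trials are good, the simulated run is the true run.

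*All points are good with high probability.* Fix $j$. The points produced at stages up to $j$ are determined by the sites and $v_1,\dots,v_{j-1}$. Given these, $v_j$ is uniform on the unit sphere of a subspace of dimension greater than $d-T$. For each such point with $\|y\|\le6R$, Chebyshev's inequality gives
$$\Pr\big(|\langle v_j,y\rangle|\ge1\big)\le\frac{36R^2}{d-T}.$$
There are at most $T(Q+T+1)$ pairs to consider. For large $d$, all trials and the output are good with probability at least $11/12$.

*The last stage is rarely completed.* Condition on $V$ and $c_1,\dots,c_{i-1}$. This determines the sequence of trials that stage $i$ would produce in the absence of a hit. Each trial is at distance less than $1$ from at most one site. So stage $i$ is *short*, meaning that it has a hit among its first $m$ trials, with probability at most $m/N\le1/8$.

A completed stage that is not short answers at least $m$ calls. Completing all $T$ stages therefore requires at least $T/2$ short stages. By Markov's inequality, this has probability at most $1/4$.

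Hence, with probability at least $2/3$, the simulated run is the true run and its output is a good point produced at a stage $i\le T$. Lemma 5 applies to that output, so it is not a $(\sigma,r)$-local minimum. Finally,
$$\frac{Tm}2\ge\frac{\Delta}{128A}\Big(\frac D2\Big)^k\ge c\,\frac{\Delta}{\sigma r^2}\Big(\frac{cL_g}\sigma\Big)^{k/2}$$
for a small absolute $c$. □

## VII. Conclusion

A deterministic method built from cubic and proximal steps reaches local minima of strict-saddle problems without the condition $2L_g<\zeta$ and without smoothness of $g$. Regular saddles cost $O(k)$ convex subproblems per scale, and a linear dependence on $k$ is necessary for deterministic methods. In general, for fixed $k$, approximate local minima in the sense of Definition 3 cost $\Theta(\varepsilon^{-(6+k)/4})$ convex subproblems.

The lower bound also applies to individual proximal steps. For those, Lemma 4 leaves a gap of order $\varepsilon^{-1/2}\log(1/\varepsilon)$, which we have not closed.
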